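# Efficient Randomized Social Choice with Strict Participation Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized voting rule satisfies very strong SD-participation if voting never hurts an agent in the sense of stochastic dominance (SD) and strictly helps her whenever she has something to gain. Brandl, Brandt, and Hofbauer (2015) asked whether such a rule can be SD-efficient when preferences contain ties. We show that it can, for any number of agents and alternatives. We construct one such rule that is neutral and another that is anonymous; neither has both symmetries. Their outcomes can be sampled in expected polynomial time, although some of the probabilities are extremely small. We also settle the corresponding questions for downward lexicographic (DL) efficiency. It is compatible with very strong DL-participation, which answers a question of Aziz (2016). With at least eleven alternatives it is incompatible with very strong SD-participation, even if no symmetry is required.

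## 1. Introduction

A voting rule should give every agent a reason to vote, and it should not pass over an outcome that all agents prefer. Randomization helps with the first demand. A *social decision scheme* (SDS) maps ordinal preferences to a lottery over the alternatives, so a single ballot can matter even if it does not change the most likely winner.

Brandl, Brandt, and Hofbauer (2015) formalized the demand as *very strong SD-participation*. Unless an agent is already certain to get one of her favourite alternatives, voting must strictly raise her expected utility, for every utility function that represents her ranking. The matching efficiency notion is *SD-efficiency*. For strict preferences, random dictatorship has both properties. With ties, the rules known to satisfy very strong SD-participation are at best ex post efficient. Whether the two properties can be combined was the main question left open by Brandl et al. Aziz (2016) extended their framework to *downward lexicographic* (DL) preferences over lotteries and asked the same question for DL.

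The difficulty lies in the alternatives that receive probability zero. Efficiency forces a rule to exclude some alternatives, often including Pareto optimal ones. If a newcomer's worst alternatives are excluded when she abstains, they must stay excluded when she votes. Yet her vote may have to bring new alternatives into the support, which changes what efficiency allows. These constraints must hold simultaneously for every agent, because any agent can be regarded as the newcomer.

We answer both questions affirmatively. More generally, for at least eleven alternatives, we determine exactly which of the efficiency and participation notions in Aziz (2016) are pairwise compatible (Table 1).

| | ex post efficiency | SD-efficiency | DL-efficiency |
|---|---|---|---|
| SD-, DL-, strong DL-, or strong SD-participation | + | + | + |
| Very strong DL-participation | + | **+** (Theorem 1) | **+** (Theorem 4) |
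| Very strong SD-participation | + | **+** (Theorem 1) | **−** (Theorem 5) |

*Table 1: Existence of an SDS for weak preferences. Bold entries are proved here. Positive entries hold for any number of alternatives, and the negative entry holds for at least eleven. The first row is due to serial dictatorship and the first column to random serial dictatorship.*

**Contributions**

- We introduce *adaptive serial discounting* (ASD), a neutral SDS that satisfies SD-efficiency and very strong SD-participation on the full domain of weak preferences. Voting strictly raises the probability of *every* upper contour set of the agent, unless that probability is already one.
- We derive an anonymous SDS with the same efficiency and participation properties. For both rules, an alternative can be drawn from the outcome lottery in expected polynomial time. Neither rule is both anonymous and neutral, and the gain from voting can be extremely small.
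- We show that a lexicographic version of the Nash product rule is anonymous, neutral, and DL-efficient, and satisfies very strong DL-participation. This is a short step from a theorem of Aziz, Bogomolnaia, and Moulin (2017).
- We prove that, for at least eleven alternatives, no SDS satisfies DL-efficiency and very strong SD-participation. The efficiency notion in our main theorem therefore cannot be raised to DL-efficiency.

## 2. Related Work

The no-show paradox was named by Fishburn and Brams (1983). Moulin (1988) showed that it affects every deterministic Condorcet extension once there are enough agents and alternatives. SD-efficiency was brought to prominence by Bogomolnaia and Moulin (2001), and Cho (2012) studied lexicographic lottery extensions.

Brandl et al. (2015) proved that random serial dictatorship satisfies very strong SD-participation. They also proved that uniform randomization over Borda winners satisfies strong SD-participation and SD-efficiency. Aziz (2016) related the SD and DL notions of participation. He showed that the DL-efficient rule of Aziz and Stursberg (2014) violates strong SD-participation. Aziz, Luo, and Rizkallah (2018) gave a polynomial-time, ex post efficient rule with very strong SD-participation, but it is not SD-efficient.

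For dichotomous preferences, the Nash product rule is efficient and gives strict incentives to participate (Aziz et al., 2017, Theorem 3). In that domain each agent cares about a single probability. With three or more indifference classes, several probabilities must move in the right direction at once, and maximizing a welfare function does not ensure this. For the pairwise comparison extension, Brandt, Lederer, and Suksompong (2022) showed that no anonymous and neutral SDS combines efficiency and strict participation when there are at least four alternatives.

Our construction uses some familiar ingredients. Probabilities are exponential in a score, as in the exponential mechanism of McSherry and Talwar (2007). We use the fact that SD-efficiency depends only on the support of a lottery (Aziz, Brandl, and Brandt, 2015). An agent who stands in the way of the current agent gets the next turn, which is reminiscent of the "you request my house, I get your turn" mechanism of Abdulkadiroğlu and Sönmez (1999). Our impossibility proof is assembled from variants of the four-agent profile on which Aziz, Brandt, and Brill (2013) showed random serial dictatorship to be SD-inefficient.

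## 3. Preliminaries

Let $A=\{a_1,\dots,a_m\}$ be a set of $m\ge 2$ alternatives. Agents are positive integers. An *electorate* $N$ is a finite non-empty set of agents, and $n=|N|$. A *profile* $\succsim$ on $N$ gives each $i\in N$ a complete and transitive relation $\succsim_i$ on $A$, with strict part $\succ_i$. We display a relation by listing its indifference classes from best to worst. Deleting agent $i$ yields the profile $\succsim_{-i}$.

The best indifference class of $i$ is denoted by $T_i$. An *upper set* of $i$ is a set of the form $\{b: b\succsim_i a\}$. Both $T_i$ and $A$ are upper sets. We also write
$$D_i(a)=\{b\in A: a\succsim_i b\}.$$

The set of lotteries over $A$ is $\Delta(A)$, and $p(B)=\sum_{a\in B}p(a)$. An SDS maps every profile, on every electorate, to a lottery. It is *anonymous* if renaming the agents leaves the outcome unchanged. It is *neutral* if renaming the alternatives permutes the outcome accordingly.

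We compare lotteries in two ways.

- $p\succsim_i^{SD}q$ if $p(U)\ge q(U)$ for every upper set $U$ of $i$.
- $p\succsim_i^{DL}q$ if $p$ and $q$ agree on all upper sets of $i$, or $p(U)>q(U)$ for the smallest upper set $U$ on which they differ.

**Efficiency.** For $\mathcal E\in\{SD,DL\}$, a lottery $p$ is *$\mathcal E$-efficient* if there is no lottery $q$ with $q\succsim_i^{\mathcal E}p$ for all $i$ and $q\succ_i^{\mathcal E}p$ for some $i$. It is *ex post efficient* if its support consists of Pareto optimal alternatives. An SDS has one of these properties if all its outcomes do. DL-efficiency implies SD-efficiency, which implies ex post efficiency.

## 4. Participation

The following notions are due to Brandl et al. (2015). Each condition on an SDS $f$ is imposed for all profiles with at least two agents and all $i\in N$.

- *$\mathcal E$-participation*: it is not the case that $f(\succsim_{-i})\succ_i^{\mathcal E}f(\succsim)$.
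- *Strong $\mathcal E$-participation*: $f(\succsim)\succsim_i^{\mathcal E}f(\succsim_{-i})$.
- *Very strong $\mathcal E$-participation*: the previous comparison holds, and it is strict whenever some lottery $p$ satisfies $p\succ_i^{\mathcal E}f(\succsim_{-i})$.

For both SD and DL, such a lottery $p$ exists exactly when $f(\succsim_{-i})(T_i)<1$.

**Fact 1** (Aziz, 2016). *Very strong SD-participation is equivalent to the conjunction of strong SD-participation and very strong DL-participation. Each of these two properties implies strong DL-participation, which is equivalent to DL-participation and implies SD-participation.*

## 5. Social Decision Schemes

### 5.1 Serial Dictatorship

In *serial dictatorship*, the agents act in order of their indices, and each keeps only her best alternatives among those that remain. A fixed order on $A$ breaks any final tie. The rule is DL-efficient (see Aziz, 2016). It also satisfies strong SD-participation. Indeed, if the arrival of $i$ changes the winner from $a$ to $b$, then $i$ is the first agent who is not indifferent between them, and she prefers $b$.

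### 5.2 Adaptive Serial Discounting

Let $K=m^3$. ASD computes a *depth* $\delta(a)\in\{0,1,2,\dots\}\cup\{\infty\}$ for each alternative. It then chooses a support, on which the probability of $a$ is proportional to $K^{-\delta(a)}$. The depth of a set is
$$\delta[B]=\min_{a\in B}\delta(a),$$
with $\min\emptyset=\infty$. Adding a finite number to $\infty$, or subtracting one from it, leaves it unchanged.

The agents move one at a time, with rapidly decreasing *strengths*. The mover reduces the depth of her good alternatives and increases the depth of her bad ones. How far she may increase a depth is limited by the *claims* of the other agents. Informally, a claim $(C,d)$ says that some alternative in $C$ must remain at depth not much more than $d$.

**Phase 1: depths.** Let $h=\max N$. Start with $\delta_0\equiv0$, $L_0=0$, $\mathcal W_0=\{A\}$, $i_1=h$, and $r_1=mh^2$. In round $s=1,\dots,n$, the *mover* is $i_s$ and her strength is $\sigma_s=4^{r_s}$. The agents in $N\setminus\{i_1,\dots,i_s\}$ are *waiting*. Let $X_s=\{a:\delta_{s-1}(a)<\infty\}$.

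1. Each $W\in\mathcal W_{s-1}$ gives the claim
$$\big(\{a\in W:\delta_{s-1}(a)=\delta_{s-1}[W]\},\ \delta_{s-1}[W]\big).$$
Each waiting agent $j$ gives the claim $(T_j\cap X_s,\ L_{s-1})$. For $D\subseteq A$, put
$$\varphi_s(D)=\min\{d:(C,d)\text{ is a claim and }C\subseteq D\}.$$

2. If $a\succsim_{i_s}b$ for every $b$ with $\delta_{s-1}(b)=0$, put $\psi_s(a)=0$. Otherwise put $\psi_s(a)=\varphi_s(D_{i_s}(a))+\sigma_s$. The new depths are
$$\delta_s(a)=\max\{\delta_{s-1}(a)-\sigma_s,\ \psi_s(a)\}.$$

3. Put $L_s=L_{s-1}+\sigma_s$. Obtain $\mathcal W_s$ from $\mathcal W_{s-1}$ by adding all upper sets of $i_s$.

4. If $s<n$, define for each waiting agent $j$
$$\beta_s(j)=\big|\{a\in A: a\succ_{i_s}b\text{ for all }b\in T_j\cap X_s\}\big|.$$
The next mover $i_{s+1}$ is the waiting agent $j$ who maximizes $h\beta_s(j)+j$. Her exponent is
$$r_{s+1}=mh(h-s-1)+h\beta_s(i_{s+1})+i_{s+1}.$$

Thus the next turn goes to the agent whose remaining favourites look worst to the current mover, with ties broken in favour of the larger index.

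**Phase 2: support.** Let $\delta=\delta_n$. If $\delta(a)$ is finite, let $\ell(a)$ be the number of distinct values of $\delta$ below $\delta(a)$. Let $q$ be the lottery that is proportional to $K^{-\ell(a)}$ on the alternatives of finite depth and is zero elsewhere. Consider the linear program
$$\max_{p\in\Delta(A)}\ \sum_{W\in\mathcal W_n}p(W)\qquad\text{subject to}\quad p(W)\ge q(W)\ \text{ for all }W\in\mathcal W_n. \tag{LP}$$
Let $S$ be the union of the supports of its optimal solutions. ASD returns the lottery that is proportional to $K^{-\delta(a)}$ on $S$ and is zero outside $S$.

Lemmas 1 and 2 below show that all steps are well defined.

**Example 1.** Consider the profile
$$1:\ c,a,b\qquad\quad 2:\ \{b,c\},a\qquad\quad 3:\ a,b,c.$$
We list depths in the order $(a,b,c)$. Agent 3 moves first. The claim of agent 1 stops her from excluding anything, so $\delta_1=(0,\sigma_1,\sigma_1)$. Agent 1 moves next. She can exclude $b$ because $c$ meets the claim of agent 2, so $\delta_2=(0,\infty,\sigma_1-\sigma_2)$. Finally, agent 2 produces $\delta_3=(0,\infty,\sigma_1-\sigma_2-\sigma_3)$, and $S=\{a,c\}$.

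If agent 1 abstains, the support is $\{a,b\}$. If agent 2 abstains, the support is still $\{a,c\}$, but $c$ is less likely. If agent 3 abstains, $c$ is chosen with certainty. Each agent strictly gains by voting.

### 5.3 An Anonymous Variant

Give each preference relation $\succsim_i$ the code
$$1+\sum_{k=1}^m m^{k-1}\,|\{b:b\succ_i a_k\}|\ \in\{1,\dots,m^m\}.$$
Different relations have different codes. If $k$ agents report the relation with code $c$, rename them $c,\ c+m^m,\ \dots,\ c+(k-1)m^m$. The rule $\mathrm{ASD}^*$ applies ASD to the renamed profile.

### 5.4 Lexicographic Nash Product

Let $U_i^k$ be the union of the best $k$ indifference classes of $i$, or $A$ if she has fewer than $k$ classes. Put $P_0=\Delta(A)$ and
$$P_k=\operatorname*{arg\,max}_{p\in P_{k-1}}\ \prod_{i\in N}p(U_i^k)\qquad(k=1,\dots,m).$$
The first maximum is positive, and hence so are the later ones. By concavity of the logarithm, each $P_k$ is a non-empty, compact, convex set. The *lexicographic Nash* rule (LN) returns the unique point of $P_m$ with the smallest Euclidean norm.

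## 6. Efficiency and Participation Incentives of the Schemes

We begin with the invariants of Phase 1.

**Lemma 1.** *The following hold in every round $s$ of ASD.*

1. *$r_s\ge0$, and $r_s<r_{s-1}$ if $s>1$.*
2. *The finite values of $\delta_s$ are multiples of $\sigma_s$ and lie in $[0,L_s]$.*
3. *$\delta_s(a)\ge\delta_{s-1}(a)-\sigma_s$ for all $a\in A$, and $\delta_s[W]\le\delta_{s-1}[W]+\sigma_s$ for all $W\in\mathcal W_{s-1}$.*
4. *$\delta_s[U]=\max\{\delta_{s-1}[U]-\sigma_s,\,0\}$ for every upper set $U$ of $i_s$. In particular, $\delta_s[A]=0$.*
5. *$\delta_s[T_j]<\infty$ for every $j\in N$.*
6. *If $\delta_s(a)>0$, there is an agent $g\in N$ with $\delta_s(b)\ge\delta_s(a)$ for all $b\in D_g(a)$.*

*Proof.* We use induction on $s$. By the induction hypothesis, or by the initialization if $s=1$, every claim $(C,d)$ of round $s$ has $C\neq\emptyset$ and $0\le d\le L_{s-1}$. Moreover, $\delta_{s-1}(a)\le d$ for all $a\in C$.

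(1) Let $s\ge2$. The set $T_{i_s}\cap X_{s-1}$ is non-empty, so $\beta_{s-1}(i_s)\le m-1$. Also $1\le i_s<h$. Hence
$$mh(h-s)<r_s<mh(h-s+1).$$
The statement follows because $s\le n\le h$ and $r_1=mh^2$.

(2) By (1), $\sigma_s$ divides all earlier strengths. It therefore divides $L_{s-1}$ and the finite values of $\delta_{s-1}$. The statement now follows from step 2.

(3) The first inequality is immediate. For the second, take any claim $(C,d)$ and let $b$ be a best alternative of $i_s$ in $C$. Then $C\subseteq D_{i_s}(b)$, so $\psi_s(b)\le d+\sigma_s$. Since also $\delta_{s-1}(b)\le d$, we obtain
$$\delta_s[C]\le d+\sigma_s. \tag{a}$$
Apply this to the claim of $W$.

(4) If $\delta_{s-1}[U]=0$, then $U$ contains the mover's best alternatives of depth zero, and these keep depth zero. If $\delta_{s-1}[U]>0$, the mover prefers every member of $U$ to every alternative of depth zero. Then $\psi_s$ vanishes on $U$, which gives the formula.

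(5) This follows from (3) for earlier movers, from (4) for the mover, and from (a) for waiting agents.

(6) Enlarging $D$ cannot increase $\varphi_s(D)$. Hence $a\succsim_{i_s}b$ implies $\psi_s(b)\ge\psi_s(a)$. If $\delta_s(a)=\psi_s(a)$, we may therefore take $g=i_s$. Otherwise $\delta_s(a)=\delta_{s-1}(a)-\sigma_s>0$. Take the agent $g$ provided for $a$ in round $s-1$. Every $b\in D_g(a)$ satisfies $\delta_s(b)\ge\delta_{s-1}(b)-\sigma_s\ge\delta_s(a)$. ∎

Phase 2 achieves efficiency without changing the depth of any upper set of an agent in $N$.

**Lemma 2.** *Let $\delta=\delta_n$. Every lottery with support in $S$ is SD-efficient. Every alternative in $S$ has finite depth, and $\delta[S\cap W]=\delta[W]$ for all $W\in\mathcal W_n$.*

*Proof.* The lottery $q$ is feasible for (LP). The optimal solutions form a convex set, so one of them, $\bar p$, has support exactly $S$.

Suppose that a lottery $p$ with support in $S$ is SD-dominated by $p'$. For small $\eta>0$, the vector $\bar p+\eta(p'-p)$ is a lottery. It gives every $W\in\mathcal W_n$ at least as much probability as $\bar p$ does, and some $W$ strictly more. This contradicts optimality.

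Next, let $\delta(a)>0$ and take $g$ from Lemma 1(6). The set $D_g(a)$ contains no alternative of depth zero, so its complement is non-empty and is an upper set of $g$. Feasibility of $\bar p$ gives
$$\bar p(a)\le\bar p(D_g(a))\le q(D_g(a))\le m\,q(a). \tag{b}$$
In particular, $\bar p(a)=0$ if $\delta(a)=\infty$.

Finally, let $W\in\mathcal W_n$ and choose $b\in W$ with $\delta(b)=\delta[W]$. This depth is finite by Lemma 1(5). Every $a$ with $\delta(a)>\delta(b)$ has $q(a)\le q(b)/K$. By (b), these alternatives together have $\bar p$-probability at most $m^2q(b)/K<q(b)$. But $\bar p(W)\ge q(W)\ge q(b)$. Hence $S\cap W$ contains an alternative of depth at most $\delta(b)$. ∎

The next lemma is the reason for the adaptive order. Before her own turn, an agent affects the depths only by keeping some additional alternatives available. When her turn comes, she is stronger than all the agents who would have moved from that point on in her absence, taken together.

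**Lemma 3.** *Let $n\ge2$, and let $i=i_s$ in the run of ASD on $\succsim$. Use primes for the run on $\succsim_{-i}$. Then:*

1. *$\mathcal W'_{s-1}=\mathcal W_{s-1}$ and $L'_{s-1}=L_{s-1}$.*
2. *$\delta'_{s-1}(a)\ge\delta_{s-1}(a)$ for all $a\in A$, and $\delta'_{s-1}[W]=\delta_{s-1}[W]$ for all $W\in\mathcal W_{s-1}$.*
3. *$\sum_{t=s}^{n-1}\sigma'_t<\sigma_s/3$.*

*Proof.* Strengths are strictly decreasing powers of 4. For (3), it therefore suffices to show $r'_s<r_s$ when $s\le n-1$. If $s=1$, this holds because removing $i$ lowers the largest index, and (1) and (2) hold by initialization.

Let $s\ge2$, so that both runs use the same $h$. For any round $t$, waiting agent $j$, and alternative $a$,
$$T_j\cap X_t\subseteq D_{i_t}(a)\quad\Longleftrightarrow\quad\beta_t(j)\ge|A\setminus D_{i_t}(a)|.$$
Indeed, both sides say that $i_t$ weakly prefers $a$ to her best alternative in $T_j\cap X_t$. Thus $\psi_t$ depends on the waiting agents only through the largest value of $\beta_t$, and this value is attained by $i_{t+1}$.

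Suppose that both runs enter round $t\le s-2$ with the same depths and with the same first $t$ movers and exponents. The numbers $\beta_t(j)$ then agree for all waiting agents $j\ne i$. The agent $i_{t+1}$ is not $i$, so she is waiting in both runs and is the maximizer in both. The runs therefore produce the same $\delta_t$, $i_{t+1}$, and $r_{t+1}$. By induction, they enter round $s-1$ with the same depths, movers, and exponents. This proves (1).

In round $s-1$, the primed run has the same claims except for the claim of $i$. That claim has value $L_{s-2}$, and no claim has a larger value. Hence $\varphi_{s-1}(D)$ and $\varphi'_{s-1}(D)$ can differ only if the first is $L_{s-2}$ and the second is $\infty$. Consequently, the two depths of an alternative $a$ can differ only if
$$\delta_{s-1}(a)=L_{s-1}\quad\text{and}\quad\delta'_{s-1}(a)=\infty.$$
For $W\in\mathcal W_{s-1}$, parts (2) and (5) of Lemma 1, applied to the primed run, give $\delta'_{s-1}[W]\le L_{s-1}$. Replacing some infinite values by $L_{s-1}$ does not change this minimum. This proves (2).

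Finally, $i$ is the unique maximizer of $h\beta_{s-1}(j)+j$. Any agent selected in her absence has a smaller value, so $r'_s<r_s$. ∎

We can now prove the main result.

**Theorem 1.** *ASD is neutral and SD-efficient and satisfies very strong SD-participation. More precisely, let $n\ge2$, $i\in N$, $p^+=\mathrm{ASD}(\succsim)$, and $p^-=\mathrm{ASD}(\succsim_{-i})$. Then every upper set $U$ of $i$ satisfies*
$$p^+(U)>p^-(U)\qquad\text{or}\qquad p^+(U)=1.$$

*Proof.* No step of ASD refers to the names of the alternatives, so the rule is neutral. It is SD-efficient by Lemma 2. The displayed statement gives $p^+\succsim_i^{SD}p^-$, strictly if $p^-(T_i)<1$. It therefore implies very strong SD-participation, and it remains to prove that statement.

Let $\delta^+,S^+$ and $\delta^-,S^-$ be the final depths and supports of the two runs. For $B\subseteq A$, put $d^\pm(B)=\delta^\pm[S^\pm\cap B]$. By Lemma 2 with $W=A$, each support contains an alternative of depth zero. Both normalizing constants therefore lie in $[1,m]$, and
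$$\tfrac1m K^{-d^\pm(B)}\le p^\pm(B)\le m\,K^{-d^\pm(B)},$$
where $K^{-\infty}=0$. Since finite depths are integers and $K>m^2$,
$$d^+(B)<d^-(B)\ \Rightarrow\ p^+(B)>p^-(B),\qquad d^-(B)<d^+(B)\ \Rightarrow\ p^-(B)>p^+(B). \tag{c}$$

Let $i=i_s$ in the run on $\succsim$, and abbreviate $\delta=\delta_{s-1}$, $L=L_{s-1}$, and $\sigma=\sigma_s$. The finite values of $\delta$ are multiples of $\sigma$. For the run without $i$, Lemma 3 and parts (2) and (3) of Lemma 1 give
$$\delta^-(a)\ge\delta(a)-\sigma/3\qquad\text{for all }a\in A, \tag{d}$$
$$\delta^-[W]\le\delta[W]+\sigma/3\qquad\text{for all }W\in\mathcal W_{s-1}, \tag{e}$$
$$\delta^-(a)\le L+\sigma/3\qquad\text{whenever }\delta^-(a)<\infty. \tag{f}$$
In the run with $i$, the strengths after round $s$ also sum to less than $\sigma/3$. For all $a\in A$ and all upper sets $U$ of $i$, Lemma 1(3) therefore gives
$$\delta^+(a)\ge\delta_s(a)-\sigma/3\qquad\text{and}\qquad\delta^+[U]\le\delta_s[U]+\sigma/3. \tag{g}$$

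The statement is trivial for $U=A$. Fix an upper set $U\ne A$ of $i$ and let $D=A\setminus U$.

*Case 1: $\delta[U]>0$.* By Lemma 1(5), $\delta[U]$ is finite. It is a positive multiple of $\sigma$, so Lemma 1(4) gives $\delta_s[U]=\delta[U]-\sigma$. By Lemma 2, (g), and (d),
$$d^+(U)=\delta^+[U]\le\delta[U]-\tfrac23\sigma<\delta[U]-\tfrac13\sigma\le\delta^-[U]\le d^-(U).$$
By (c), $p^+(U)>p^-(U)$.

*Case 2: $\delta[U]=0$.* Every $a\in D$ is strictly worse for $i$ than some alternative of depth zero, and $D_i(a)\subseteq D$. Hence $\delta_s(a)\ge\psi_s(a)\ge\varphi_s(D)+\sigma$. By (g),
$$d^+(D)\ge\varphi_s(D)+\tfrac23\sigma.$$
If $\varphi_s(D)=\infty$, then $p^+(U)=1$ and we are done. Otherwise, take a claim $(C,d)$ of round $s$ with $C\subseteq D$ and $d=\varphi_s(D)$. We show that there is an alternative $b\in S^-\cap C$ with $\delta^-(b)\le d+\sigma/3$.

- Suppose that the claim comes from $W\in\mathcal W_{s-1}$, so that $d=\delta[W]$. The set $W$ is an upper set of an agent other than $i$. By Lemma 2 and (e), some $b\in S^-\cap W$ has $\delta^-(b)\le d+\sigma/3$. By (d), $d\le\delta(b)\le d+2\sigma/3$. Both $d$ and $\delta(b)$ are multiples of $\sigma$, so $\delta(b)=d$. This means that $b\in C$.

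- Suppose that the claim comes from a waiting agent $j$, so that $d=L$ and $C=T_j\cap X_s$. Agent $j$ is present in $\succsim_{-i}$. By Lemmas 1(5) and 2, some $b\in S^-\cap T_j$ has $\delta^-(b)<\infty$. By (d), $\delta(b)$ is finite too, so $b\in C$. By (f), $\delta^-(b)\le d+\sigma/3$.

It follows that $d^-(D)\le\varphi_s(D)+\sigma/3<d^+(D)$. By (c), $p^-(D)>p^+(D)$, that is, $p^+(U)>p^-(U)$. ∎

Neutrality can be exchanged for anonymity.

**Theorem 2.** *$\mathrm{ASD}^*$ is anonymous and SD-efficient and satisfies very strong SD-participation.*

*Proof.* The renamed profile depends only on how often each relation is reported, which gives anonymity. Renaming does not affect efficiency. Suppose that agent $i$ is one of $k$ agents who report the relation with code $c$. Her abstention removes exactly one agent from the renamed profile, namely $c+(k-1)m^m$. That agent has the same preferences as $i$, so Theorem 1 applies. ∎

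The depths are so large that the outcome cannot in general be written down efficiently as a list of fractions. This is not needed to draw a winner.

**Theorem 3.** *Given a profile with agent indices written in binary, an alternative can be drawn exactly from the outcome of ASD, or of $\mathrm{ASD}^*$, in expected time polynomial in the size of the input.*

*Proof.* The renaming for $\mathrm{ASD}^*$ produces indices of polynomial length, so it suffices to consider ASD. The exponents $r_s$ have polynomial length.

By induction on $s$, every finite depth and every $L_s$ has the form $\sum_{t\le s}c_t\sigma_t$ with $c_t\in\{-1,0,1\}$. So do the finite terms compared in step 2. Since $2\sum_{u>t}\sigma_u<\sigma_t$, two such sums compare as their coefficient vectors do lexicographically. Phase 1 can thus be carried out on coefficient vectors in polynomial time.

In Phase 2 we have $\ell(a)<m$, so (LP) has polynomial size. We find $S$ by maximizing each coordinate over its optimal solutions.

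To sample, choose $a\in S$ uniformly. Roll a fair $K$-sided die until it first shows a face other than 1, and let $G$ be the number of ones rolled. Accept $a$ if $G\ge\delta_n(a)$, and otherwise start again. Given $a$, the acceptance probability is $K^{-\delta_n(a)}$, so the output has the correct distribution. Because $S$ contains an alternative of depth zero, the expected number of attempts is at most $m$.

It remains to test $G\ge\delta_n(a)$ when $\delta_n(a)>0$. Let $t$ be the position of the first non-zero coefficient of $\delta_n(a)$. Then $\delta_n(a)>\frac23\,4^{r_t}>r_t$. If $r_t\ge G$, we reject. Otherwise $\delta_n(a)$ has $O(G)$ bits and can be evaluated directly. As $G$ is geometrically distributed, the expected cost is polynomial. ∎

**Remark 1.** For $m\ge4$, no rule with the efficiency and participation properties of Theorem 1 is strategyproof, even on dichotomous profiles. Very strong SD-participation gives each agent with dichotomous preferences a positive probability on her top class. Brandl, Brandt, Peters, and Stricker (2021) proved that this guarantee is incompatible with efficiency and strategyproofness when $m\ge4$ and $n\ge6$.

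We now turn to DL-efficiency. The participation part of the next theorem amounts to the strict participation of the Nash product rule (Aziz et al., 2017, Theorem 3), applied to the top classes. We include the argument for completeness.

**Theorem 4.** *LN is anonymous, neutral, and DL-efficient, and satisfies very strong DL-participation.*

*Proof.* Anonymity and neutrality are clear from the definition.

Let $p$ be the outcome and suppose that $q\succsim_i^{DL}p$ for all $i$. Assume that $q\in P_{k-1}$ and that $q(U_i^l)=p(U_i^l)$ for all $i$ and all $l<k$. This holds for $k=1$. The DL comparisons give $q(U_i^k)\ge p(U_i^k)>0$ for all $i$. Since $p\in P_k$, all these weak inequalities are equalities, and $q\in P_k$. By induction, every agent is indifferent between $p$ and $q$. Hence $p$ is DL-efficient.

Let $p^+$ and $p^-$ be the outcomes with and without agent $i$, and put $F(x)=\prod_{j\ne i}x(T_j)$. Then
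$$F(p^+)\,p^+(T_i)\ge F(p^-)\,p^-(T_i)\qquad\text{and}\qquad F(p^-)\ge F(p^+)>0.$$
Thus $p^+(T_i)\ge p^-(T_i)$. If the inequality is strict, then $p^+\succ_i^{DL}p^-$.

Suppose that equality holds. Since $p^+(T_i)>0$, we get $F(p^+)=F(p^-)$. So $p^+$ maximizes $\sum_{j\in M}\log x(T_j)$ over $\Delta(A)$ both for $M=N$ and for $M=N\setminus\{i\}$. At such a maximum, the partial derivatives are equal on the support, and their $p^+$-weighted average is $|M|$. Every $a$ in the support of $p^+$ therefore satisfies
$$\sum_{j\in M:\ a\in T_j}\frac1{p^+(T_j)}=|M|$$
for both choices of $M$. Subtracting the two equations shows that $a\in T_i$. Hence $p^-(T_i)=p^+(T_i)=1$, and no strict gain is required. ∎

DL-efficiency is thus compatible with very strong DL-participation, by LN, and with strong SD-participation, by serial dictatorship. In view of Fact 1, our last theorem says that it is not compatible with both at once.

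**Theorem 5.** *If $m\ge11$, no SDS satisfies DL-efficiency and very strong SD-participation. This holds even if only electorates of at most nine agents are considered.*

*Proof.* Suppose that $f$ has both properties. Partition $A$ into a singleton $\{z\}$, a set $B$ of six alternatives, and a set $V$ of at least four alternatives. Consider the complete graph on four members of $V$. Its six edges split into three perfect matchings. Split $B$ into three pairs and assign one pair to each matching. Each edge $e$ thereby receives a pair $B_e$, and distinct edges that share a vertex receive disjoint pairs.

We use 25 agents with fixed preferences. One of them is
$$g:\quad \{z\},\ B,\ V.$$
For each edge $e$, there is a group $N_e$ of four agents, one for each $x\in B_e$ and $y\in e$, with preferences
$$\{x,y\},\quad (\{z\}\cup B\cup e)\setminus\{x,y\},\quad V\setminus e.$$

*Step 1: one group.* Let $p_e$ be the outcome for the electorate $\{g\}\cup N_e$. All five agents strictly prefer $z$ to each member of $V\setminus e$, so $p_e(V\setminus e)=0$.

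Suppose that both endpoints of $e$ had positive probability. Take a small amount $\eta$ from each endpoint and add $\eta$ to each member of $B_e$. Every agent in $N_e$ is indifferent to this change, and $g$ strictly gains. This contradicts efficiency, so some endpoint of $e$ has probability zero. Direct $e$ towards such an endpoint.

There are six edges and four vertices, so some vertex $u$ has two outgoing edges $e=\{u,v\}$ and $e'=\{u,v'\}$. For these edges,
$$p_e(V\setminus\{u\})=p_{e'}(V\setminus\{u\})=0.$$

*Step 2: two groups.* Let $p$ be the outcome for $\{g\}\cup N_e\cup N_{e'}$. Start from $\{g\}\cup N_{e'}$ and add the members of $N_e$ one at a time. They share the last class $V\setminus e$, which initially has probability zero. By strong SD-participation, it keeps probability zero throughout. In particular, $p(v')=0$.

For the agent added last, the lotteries before and after her arrival are both supported on her first two classes. By very strong SD-participation, the probability of her top class either stays at one or strictly increases. Either way, it is positive under $p$. Any member of $N_e$ can be added last, so $p(\{x,v\})>0$ for both $x\in B_e$.

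Exchanging the roles of the two groups gives $p(v)=0$ and $p(\{x,v'\})>0$ for both $x\in B_{e'}$. Consequently, all four alternatives in $B_e\cup B_{e'}$ have positive probability under $p$.

*Step 3: an improvement.* For small $\eta>0$, take $4\eta$ from each of these four alternatives. Add $5\eta$ to each of $u$, $v$, and $v'$, and add $\eta$ to $z$. The top class of each of the nine agents gains exactly $\eta$. Thus $p$ is not DL-efficient, a contradiction. ∎

## 7. Conclusions

Ties in preferences do not force a choice between SD-efficiency and strict incentives to vote. Both can be had for any number of agents and alternatives, together with either neutrality or anonymity. Among the notions in Table 1, the only incompatible pair is DL-efficiency and very strong SD-participation, for which our proof needs eleven alternatives.

ASD settles an existence question, and we do not propose it for practical use. It puts almost all probability on the outcome of a serial dictatorship with an adaptive order, and its other probabilities can be doubly exponentially small in $m$ and the largest agent index. By contrast, random serial dictatorship gives each agent's top class probability at least $1/n$. It remains open whether an SD-efficient rule with very strong SD-participation can offer this guarantee.
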